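# The Price of Lipschitz Stability: Optimal Rates for Smooth Strongly Convex Learning with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for unbounded losses are known for algorithms that depend on each training point in a Lipschitz way. This paper determines what that requirement costs. We consider smooth, strongly convex losses in $d$ parameters, whose gradients are Lipschitz in the data and, at the origin, obey a given tail bound in every direction. For all tails between finite variance and subgaussian, and all stability levels $K/n$ with $K\ge3$, where $n$ is the sample size, we find the minimax sample complexity up to constant factors in sample size and accuracy. Under finite variance, a small parameter error $r$ at confidence $1-\delta$ takes on the order of
$$\frac1{r^2}\Big[d+\Big(1+\frac{\kappa}{\log(e+\kappa)}\Big)\log\frac1\delta\Big]$$
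samples, where $\kappa=\sqrt d/K$. For fixed $K$, the Gaussian rate is attainable in all dimensions if and only if the tails are subexponential. The lower bound covers randomized algorithms and holds already for the square loss. The upper bound comes from a convex reweighting program with a log-determinant constraint.

## 1. Introduction

A learning algorithm should perform well on nearly every training sample, and not only on average. Algorithmic stability is a main route to such guarantees (Bousquet & Elisseeff, 2002). For uniformly stable algorithms with bounded losses, the worst-case tail of the generalization gap is now known up to constants (Feldman & Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026).

Unbounded losses call for a finer notion, in which the effect of a training point is proportional to the distance it is moved. Kontorovich (2014) introduced total Lipschitz stability for this purpose and treated subgaussian data. Maurer & Pontil (2021) covered subexponential data. Li, Zhu & Liu (2024) reached the heavy-tailed subweibull range, and asked whether common methods such as stochastic gradient descent (SGD) are stable in this sense. These works take stability as a hypothesis. They leave open whether one should want it: on heavy-tailed data, can a Lipschitz stable algorithm learn as well as an unrestricted one?

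The benchmark is known. Without any constraint, a mean in $\mathbb R^d$ with bounded covariance can be learned to error $r$ from $O((d+\log(1/\delta))/r^2)$ samples, as if the data were Gaussian (Lugosi & Mendelson, 2019). Methods based on clipping are Lipschitz in the data (Catoni & Giulini, 2018), but the guarantee of Das et al. (2024) for clipped SGD multiplies $\log(1/\delta)$ by $\sqrt d$. The closest work on the cost of stability is by Chakraborty, Luo & Barber (2026). They study mean squared error, including for heavy-tailed means, under constraints on the effect of replacing or deleting a point. Iverson et al. (2026) bound the sensitivity of accurate estimators of a Gaussian mean. These notions ignore how far a point moves.

We answer the question for smooth, strongly convex losses under Assumption 2.1. There are three contributions. First, we prove a lower bound on how much any accurate algorithm must react when one training point moves by a given distance. Second, we construct an algorithm that matches this bound at all distances at once, up to constant factors in accuracy, sample size and stability. Third, we deduce the sample complexity of Lipschitz stable learning. Stability of order $1/n$ is free for subexponential tails. For every heavier tail, including each subweibull index $\alpha<1$, its cost at high confidence grows without bound with the dimension.

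Section 2.1 fixes the setting and Section 2.2 states two technical inequalities. Sections 2.3 and 2.4 give the lower and upper bounds. Sections 2.5 and 2.6 apply them to specific tails and to SGD. The proofs are in the Appendix.

## 2. Main Results

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_D$ for the projection onto the centered ball of radius $D$. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Throughout,
$$0<r\le\tfrac12,\qquad 0<\delta\le e^{-2},\qquad p=\log(1/\delta).$$

A *tail function* is a continuous $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)=t^2$ on $[0,1]$, the ratio $\Phi(t)/t^2$ is nondecreasing, and $\Phi(t)=O(e^{t^2})$. Let $\mathcal P_\Phi$ be the set of laws of random vectors $X\in\mathbb R^d$ with
$$\sup_{\|v\|\le1}\mathbb E\,\Phi(|\langle v,X\rangle|)\le1 .$$
The choice $\Phi(t)=\max\{t^2,t^q\}$ describes $q\ge2$ finite moments. For $0<\alpha\le1$, the choice $\Phi(t)=t^2\exp((t^\alpha-1)_+)$ describes subweibull marginals: up to constants, it is a bound on their $\psi_\alpha$-norms.

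Let $(\mathcal Z,\rho,\mu)$ be a metric probability space, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss with finite risk $R(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$. Gradients are taken in $w$.

**Assumption 2.1.**

(a) For every $z$, the function $\ell(\cdot,z)$ is $1$-strongly convex and $L$-smooth.

(b) $\|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le\rho(z,z')$ whenever $\|w\|\le1$.

(c) The law of $\nabla\ell(0,Z)$ belongs to $\mathcal P_\Phi$.

The minimizer $w^*$ of $R$ then satisfies $\|w^*\|\le\|\nabla R(0)\|\le1$. The excess risk of $w$ lies between $\frac12\|w-w^*\|^2$ and $\frac L2\|w-w^*\|^2$. The basic example is the *square loss* $\ell(w,z)=\frac12\|w-z\|^2$ on Euclidean $\mathcal Z=\mathbb R^d$, where $w^*=\mathbb EZ$ and (c) says $\mu\in\mathcal P_\Phi$.

An algorithm maps a sample $S\in\mathcal Z^n$, and possibly an independent random seed, to a point $\mathcal A_S\in\mathbb R^d$. It is *$(r,\delta)$-accurate* if $\mathbb P_{S\sim\mu^n}(\|\mathcal A_S-w^*\|>r)\le\delta$ for every $\mu$ satisfying (c).

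**Definition 2.2.** Let $\omega_i(t)$ be the supremum of $\mathbb E\|\mathcal A_S-\mathcal A_{S'}\|$ over samples that differ only in the $i$-th point, with $\rho(z_i,z_i')\le t$. The expectation is over the shared seed. The *stability profile* of $\mathcal A$ is
$$\omega_{\mathcal A}(t)=\sum_{i=1}^n\omega_i(t).$$
The algorithm is *$K$-Lipschitz stable* if $\omega_{\mathcal A}(t)\le Kt$ for all $t>0$.

*Remark 2.3.* An algorithm that is $\gamma$-Lipschitz for the $\ell_1$ product metric has $K=n\gamma$, so the sample mean has $K=1$. For symmetric algorithms, $\omega_{\mathcal A}(\infty)/n$ is the uniform argument stability (Liu et al., 2017). The two ends of the profile are finite-sample versions of the local-shift and gross-error sensitivities of Hampel (1974).

Total Lipschitz stability requires $\ell(\mathcal A_S,z)$ to be $\gamma$-Lipschitz in the training points and also in the test point $z$. We keep only the first requirement, since the square loss never meets the second. For that loss, $\ell(w,-u)-\ell(w,u)=2\langle w,u\rangle$, and hence
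$$\|w-w'\|\le\sup_{\|u\|\le1}|\ell(w,u)-\ell(w',u)|.$$
Our lower bounds therefore also apply when only the losses at test points in the unit ball are stable.

Put $\varphi(t)=\Phi(t)/t$. Define $s$ and the *effective radius* $\Delta$, which depend on $r$, by
$$\varphi(s)=1/r,\qquad \mathbb E\,\Phi(\Delta|\theta_1|)=\Phi(s).$$
Clipping at radius $\Delta$ changes the mean by at most $2r$ (Lemma A.3). Under finite variance, $\Delta=\sqrt d/r$. For $h>0$ let
$$\lambda(h)=1+\sup_{0<t\le h}\frac{rt}{\log(e+r\varphi(t))},\qquad N(h)=\frac{d+\lambda(h)\,p}{r^2}.$$
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\Phi$ and $L$.

### 2.2. Stability Inequalities

The first inequality limits the correlation between a stable function and a hidden direction. It drives Section 2.3.

**Theorem 2.4.** *Let $W:(\mathbb R^d)^n\to\mathbb R^d$ be bounded and measurable, and let $D,h>0$. Let $(Y_i,I_i)$ be independent copies of a pair $(Y,I)$ with $|Y|\le h$, $I\in\{0,1\}$, and $Y=0$ when $I=0$. Let $U_i$ be uniform in the unit ball. Suppose that the pairs, the $U_i$ and $\theta$ are independent, and set $Z_i=Y_i\theta+DI_iU_i$. Then*

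*1.) $\ |\mathbb E\langle W(Z_1,\dots,Z_n),\theta\rangle|\le\omega_W(D)\,\mathbb E|Y|/D$;*

*2.) if $\mathbb EY=0$, then $|\mathbb E\langle W(Z_1,\dots,Z_n),\theta\rangle|\le\omega_W(h)\,\mathbb E|Y|/D$.*

The second result, used in Section 2.4, concerns a new estimator of a mean. Fix $D,k>0$. Given $z_1,\dots,z_n\in\mathbb R^d$, put $y_i=\Pi_Dz_i$ and $x_i=y_i/D$. Let $B$ solve the convex program
$$\min\ \frac1n\sum_{i=1}^ne^{-x_i^\top Bx_i}\quad\text{subject to}\quad B\succeq0,\quad 2\operatorname{tr}B-\log\det(\mathrm{Id}+B)\le k^2,\tag{1}$$
and define
$$T=T_{D,k}(z_1,\dots,z_n)=\frac1n\sum_{i=1}^ne^{-x_i^\top Bx_i}\,y_i .$$

**Theorem 2.5.** *The estimator $T$ is well defined and has the following properties.*

*1.) Replacing $z_i$ by $z_i'$ changes $T$ by at most $\frac1n\min\{5D,\ (4+7k)\|z_i-z_i'\|\}$.*

*2.) Let $h=D/k$. Suppose that $m\in\mathbb R^d$ and $\varepsilon>0$ satisfy, for all $\|v\|\le1$,*
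$$\frac hn\sum_{i=1}^n\sin\frac{\langle v,y_i\rangle}h\le\langle v,m\rangle+\varepsilon,\qquad \frac hn\sum_{i=1}^n\Big(1-\cos\frac{\langle v,y_i\rangle}h\Big)\le\varepsilon .\tag{2}$$
*Then $\|T-m\|\le13\varepsilon$ and $\|T-\frac1n\sum_iy_i\|\le6k\varepsilon$.*

*Remark 2.6.* Part 1 of Theorem 2.4 is a fingerprinting inequality of the kind used in differential privacy (Dwork et al., 2015; Lyu & Talwar, 2025). Part 2 replaces the noise radius $D$ by the possibly much smaller displacement $h$.

Reweighting by a positive semidefinite matrix, and its analysis by Gaussian rounding, are established in robust estimation (Cheng et al., 2019; Diakonikolas et al., 2020; Depersin & Lecué, 2022). Bahmani (2021) estimates means through the empirical characteristic function. The new element in (1) is the log-determinant constraint, which makes $T$ Lipschitz on every sample with a constant free of $d$.

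### 2.3. Lower Bounds for Stable Algorithms with Unbounded Losses

**Theorem 2.7.** *For every tail function there is $c>0$ with the following property. Let $\mathcal A$ be any $(cr,\delta)$-accurate algorithm for the square loss on $n$ samples, possibly randomized and not necessarily symmetric. Suppose that $n<N(h)/1000$, or that $h=\Delta$. Then*
$$\omega_{\mathcal A}(t)\ge\frac{\Delta}{100}\min\Big\{1,\frac th\Big\}\qquad\text{for all }t>0 .$$

*Remark 2.8.* In the hard instance, the signal is carried by rare points of norm about $\Delta$. With probability above $\delta$, the sample contains enough misleading points to cancel the signal. They differ from the informative points only by a shift of at most $h$ along the unknown direction. Discarding one changes the average by about $\Delta/n$, so a move of length $h$ must have an effect of that size. Theorem 2.4 shows that no algorithm avoids this.

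### 2.4. Matching Upper Bounds

Given $0<h\le\Delta$, let $k=\Delta/\max\{h,1/r\}$ and $R_n(w)=\frac1n\sum_i\ell(w,z_i)$. Define
$$\mathcal A_S=\arg\min_{\|w\|\le1}\Big\{R_n(w)+\big\langle T-\nabla R_n(0),\,w\big\rangle\Big\},\qquad T=T_{\Delta,k}\big(\nabla\ell(0,z_1),\dots,\nabla\ell(0,z_n)\big).\tag{3}$$
Correcting the gradient at one reference point is the control variate of Johnson & Zhang (2013).

**Theorem 2.9.** *Under Assumption 2.1, the deterministic symmetric algorithm (3) satisfies*
$$\omega_{\mathcal A}(t)\le\min\Big\{13\Delta\,\frac th,\ 5\Delta+2L\Big\}\qquad\text{for all }t>0 .$$
*If $n\ge N(h)$, it is $(Cr,\delta)$-accurate.*

Since $\Delta\ge1$, the profiles in Theorems 2.7 and 2.9 agree up to constants at every $t$. Let $n_K(r,\delta)$ be the least $n$ such that every $(\mathcal Z,\rho,\ell)$ satisfying (a) and (b) admits an $(r,\delta)$-accurate, $K$-Lipschitz stable algorithm on $n$ samples.

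**Theorem 2.10.** *For every tail function, every $L\ge1$, every dimension $d$ and every $K\ge3$,*
$$n_K(cr,\delta)\ge c\,N(\Delta/K),\qquad n_K(Cr,\delta)\le C\,N(\Delta/K).$$
*The lower bound holds for all $K>0$, and already for the square loss.*

*Remark 2.11.* Lemma A.3 gives $\lambda(\Delta/K)\le1+\sqrt{2d}/K$. So the Gaussian rate $(d+p)/r^2$ is attainable for every tail once $K\ge\max\{3,\sqrt d\}$. Moreover, for $n\gtrsim(d+p)/r^2$, the optimal uniform argument stability is of order $\Delta/n$, whatever $\delta$ is. The conflict between stability and confidence is thus invisible to uniform stability.

### 2.5. Application to Subweibull and Finite-Moment Tails

**Corollary 2.12.** *Let $K\ge3$, $\kappa=\sqrt d/K$ and $r\le c$.*

*1.) For $q\ge2$ finite moments,*
$$n_K(r,\delta)\asymp\frac{d+p}{r^2}+\frac{\kappa}{\log(e+\kappa)}\cdot\frac{p}{r^{q/(q-1)}} .$$

*2.) For subweibull tails of index $0<\alpha\le1$,*
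$$n_K(r,\delta)\asymp\frac{d+p}{r^2}+\Big(\kappa\,\log^{\frac1\alpha-\frac12}\frac1r\Big)^{1-\alpha}\,\frac pr .$$

**Corollary 2.13.** *Fix a tail function, $L\ge1$ and $K\ge3$. The ratio of $n_K(r,\delta)$ to $(d+p)/r^2$ is bounded over all $d,r,\delta$ if and only if*
$$\liminf_{t\to\infty}\frac{\log\Phi(t)}t>0 .$$

*Remark 2.14.* Stability stops being free exactly at the step from the tails of Maurer & Pontil (2021) to those of Li, Zhu & Liu (2024). For fixed $K$, fixed small $r$, and $p\ge d$, it multiplies the sample size by order $d^{(1-\alpha)/2}$ for subweibull tails and by order $\sqrt d/\log(ed)$ under finite variance. The cost appears only at high confidence. Under finite variance with fixed $K$, it starts at $p\asymp\sqrt d\log(ed)$. This is consistent with the optimality of a simple truncation for $p\ll\sqrt d$ (Lee & Valiant, 2022).

### 2.6. Application to Stochastic Gradient Descent

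The contraction argument of Hardt et al. (2016) shows that SGD is Lipschitz in its training points.

**Proposition 2.15.** *Let $w_0=0$ and make one pass over the sample.*

*1.) Under (a) and (b), the last iterate of $w_j=\Pi_1(w_{j-1}-\eta_j\nabla\ell(w_{j-1},z_j))$ with $\eta_j=1/(j+L-1)$ is $1$-Lipschitz stable.*

*2.) For the square loss, let $w_j=w_{j-1}-\eta_jP_j(w_{j-1}-z_j)$. Here the steps $\eta_j\in[0,1]$ and the projections $P_j$ onto closed convex sets are fixed in advance. Every fixed convex combination of the iterates is $(\sum_j\eta_j)$-Lipschitz stable.*

Theorem 2.10 therefore applies to these methods, with $K=O(\log(en))$ when $\eta_j=O(1/j)$. Under finite variance, every $(cr,\delta)$-accurate algorithm with this stability needs
$$n\gtrsim\frac{\sqrt d\,\log(1/\delta)}{r^2\log(en)\log(ed)} .$$
Up to logarithms, the factor $\sqrt d$ of Das et al. (2024) is forced by stability alone.

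## 3. Conclusions

We determined the trade-off between stability, accuracy and confidence for smooth, strongly convex learning with heavy tails. The upper bound requires each individual loss to be smooth and strongly convex, a tail bound on the uncentered gradient at a known point, and knowledge of $\Phi$. Whether the same rates hold when only the population risk is smooth and strongly convex remains open.

## A. Auxiliary Lemmas

**Lemma A.1** (Lemma 2.2 of Catoni & Giulini, 2018). *Let $X_1,\dots,X_n$ be independent copies of $X$, let $F$ be bounded and measurable, and let $\pi$ be a probability measure. With probability at least $1-\delta$, every probability measure $\nu$ satisfies*
$$\frac1n\sum_i\int F(u,X_i)\,d\nu(u)\le\int\log\mathbb Ee^{F(u,X)}\,d\nu(u)+\frac{\mathrm{KL}(\nu\|\pi)+\log(1/\delta)}n .$$

**Lemma A.2.** *For probability measures $P,Q$ and an event $E$,*
$$Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2 .$$

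*Proof.* Apply data processing to the indicator of $E$, and bound the binary entropy by $\log2$. □

**Lemma A.3.** *We have $1\le s\le1/r$ and $s\le\Delta\le s\sqrt{2d}$. For $a\ge1$, $\lambda(ah)\le a\lambda(h)$. If the law of $X$ is in $\mathcal P_\Phi$, then $\|\mathbb EX-\mathbb E\Pi_\Delta X\|\le2r$.*

*Proof.* The function $\varphi$ is increasing, with $\varphi(1)=1$ and $\varphi(t)\ge t$. This gives the bounds on $s$ and the inequality for $\lambda$. Since $|\theta_1|\le1$, we have $\Delta\ge s$. Monotonicity of $\Phi(t)/t^2$ gives $\Phi(t)\ge\Phi(s)(t^2/s^2-1)$ for all $t$. Taking expectations at $t=\Delta|\theta_1|$ yields $\Delta^2\le2ds^2$.

Averaging the definition of $\mathcal P_\Phi$ over $v=\theta$ gives $\Phi(s)\,\mathbb P(\|X\|>\Delta)\le1$. Also $t\le s+r\Phi(t)$ for all $t\ge0$. So for $\|v\|\le1$,
$$\mathbb E\langle v,X-\Pi_\Delta X\rangle\le\mathbb E\big[|\langle v,X\rangle|\,\mathbf 1_{\|X\|>\Delta}\big]\le\frac s{\Phi(s)}+r=2r .\qquad\square$$

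We will also use $\Phi(at)\le a^2\Phi(t)$ for $0\le a\le1$, and $\mathbb E\|X\|^2\le d$ on $\mathcal P_\Phi$.

## B. Proofs of Section 2.2

*Proof of Theorem 2.4.* Condition on $I_1,\dots,I_n$. The points with $I_i=0$ equal zero, so we regard $W$ as a function of the others. These have a joint density given $\theta$ and the $Y_i$. Mollifying $W$ in these variables does not increase any $\omega_i$, and the mollifications converge boundedly almost everywhere. We may therefore assume that $W$ is smooth.

For a smooth vector field $F$ and $U$ uniform in the unit ball, the divergence theorem reads
$$\mathbb E\langle F(\theta),\theta\rangle=\frac1d\,\mathbb E\operatorname{div}F(U).\tag{4}$$
Let $U_0$ be a further independent uniform point of the ball, and put $\tilde Z_j=Y_jU_0+DI_jU_j$. Apply (4) first in the hidden direction, and then in reverse in each $U_i$. With $\operatorname{div}_i$ denoting the divergence in the $i$-th argument,
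$$\mathbb E\langle W(Z),\theta\rangle=\frac1d\sum_{i:I_i=1}\mathbb E\big[Y_i\operatorname{div}_iW(\tilde Z)\big]=\frac1D\sum_{i:I_i=1}\mathbb E\big[Y_i\langle W_i(Y_iU_0+D\theta),\theta\rangle\big].$$
Here $W_i(z)$ is $W(\tilde Z)$ with its $i$-th argument replaced by $z$.

For part 1, subtract $W_i(Y_iU_0)$ inside the inner product. This vector is independent of $\theta$, so the expectation is unchanged. The difference has norm at most $\omega_i(D)$.

For part 2, subtract $W_i(D\theta)$ instead. The variable $Y_i$ is independent of $\langle W_i(D\theta),\theta\rangle$ and has mean zero given $I_i=1$, so the expectation is again unchanged. The difference has norm at most $\omega_i(h)$. Averaging over the $I_i$ finishes both parts. □

*Proof of Theorem 2.5.* We study (1) for a general finitely supported probability measure $\nu$ on the unit ball. Put
$$J_\nu(B)=\int e^{-x^\top Bx}d\nu(x),\qquad \Omega(B)=2\operatorname{tr}B-\log\det(\mathrm{Id}+B).$$
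Since $\Omega(B)\ge\operatorname{tr}B$, the feasible set is compact and $\|B\|\le\operatorname{tr}B\le k^2$ on it. For a minimizer $B$, write
$$t=t(x)=x^\top Bx,\qquad \tau(\nu)=\int e^{-t}x\,d\nu,\qquad M=\int e^{-t}xx^\top d\nu,\qquad \chi=\int(1-e^{-t})\,d\nu .$$
Then $T=D\tau(\nu)$ for the empirical measure of the $x_i$. If $\nu=\delta_0$, then $\tau$, $M$ and $\chi$ vanish for every $B$.

*Step 1: optimality conditions.* Let $\nu\ne\delta_0$. As $\Omega(0)<k^2$, there is a Lagrange multiplier $\zeta\ge0$ such that every minimizer $B$ minimizes $J_\nu+\zeta\Omega$ over the positive semidefinite cone, and $\zeta(\Omega(B)-k^2)=0$. Hence
$$\Gamma:=\zeta\nabla\Omega(B)-M\succeq0,\qquad\langle\Gamma,B\rangle=0 .$$
Since $M\ne0$, we get $\zeta>0$ and $\Omega(B)=k^2$. Strict convexity of $\Omega$ makes $B$ unique, so $T$ is well defined. By convexity and $te^{-t}\le1-e^{-t}$,
$$\zeta k^2\le\zeta\langle\nabla\Omega(B),B\rangle=\langle M,B\rangle\le\chi .$$
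Since $\nabla\Omega(B)=2\,\mathrm{Id}-(\mathrm{Id}+B)^{-1}$, it follows that
$$\|M\|\le2\zeta\le2\chi/k^2 .\tag{5}$$

*Step 2: two bounded Lipschitz functions.* For symmetric $H$ put
$$\|H\|_B=\|(\mathrm{Id}+B)^{-1/2}H(\mathrm{Id}+B)^{-1/2}\|_F .$$
The Hessian of $\Omega$ at $B$ is the quadratic form $\|H\|_B^2$. For $\|x\|\le1$,
$$|x^\top Hx|\le(1+t)\|H\|_B,\qquad\|Hx\|\le(1+k)\sqrt{1+t}\,\|H\|_B,\qquad\|Bx\|\le k\sqrt t .$$
Let $g(x)=e^{-t}x$ and $f_H(x)=e^{-t}x^\top Hx$. Their derivatives are $e^{-t}(\mathrm{Id}-2x(Bx)^\top)$ and $2e^{-t}(Hx-(x^\top Hx)Bx)$. Each of $(1+t)e^{-t}$, $2\sqrt te^{-t}$ and $\sqrt t(1+t)e^{-t}$ is at most $1$. Therefore, on the unit ball,
$$\|g(x)-g(x')\|\le\min\{2,(1+k)\|x-x'\|\},\qquad|f_H(x)-f_H(x')|\le G\|H\|_B,\tag{6}$$
where $G=\min\{2,(2+4k)\|x-x'\|\}$.

*Step 3: stability.* Replace a sample point $x$ by $x'\ne x$ by moving its mass $1/n$ continuously. Fix an interior measure $\nu$ on this path, so that $\nu\ne\delta_0$. Let $\nu'=\nu+\eta(\delta_{x'}-\delta_x)$ have minimizer $B+H$. By compactness and uniqueness, $H\to0$ as $\eta\to0$. Put $a^2=\int e^{-t(y)}(y^\top Hy)^2d\nu(y)$.

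We have $\Omega(B+H)\le k^2=\Omega(B)$ and $\langle\Gamma,H\rangle=\langle\Gamma,B+H\rangle\ge0$. A Taylor expansion of $J_\nu+\zeta\Omega$ therefore gives
$$J_\nu(B+H)-J_\nu(B)\ge\tfrac12\big(a^2+\zeta\|H\|_B^2\big)-O(\|H\|^3).$$
On the other hand $J_{\nu'}(B+H)\le J_{\nu'}(B)$, so
$$J_\nu(B+H)-J_\nu(B)\le\eta\big(f_H(x')-f_H(x)\big)+O(|\eta|\,\|H\|^2).$$
As $\zeta>0$, the error terms can be absorbed, and (6) yields
$$\tfrac12\big(a^2+\zeta\|H\|_B^2\big)\le(1+o(1))\,|\eta|\,G\,\|H\|_B .$$
Thus $H=O(|\eta|)$. The left side is at least $a\sqrt\zeta\,\|H\|_B$, so also $a\sqrt\zeta\le(1+o(1))|\eta|G$. Now
$$\tau(\nu')-\tau(\nu)=\eta\big(g(x')-g(x)\big)-\int f_H(y)\,y\,d\nu(y)+O(\eta^2).$$
By Cauchy–Schwarz and (5), the integral has norm at most $a\|M\|^{1/2}\le a\sqrt{2\zeta}$. Hence
$$\limsup_{\eta\to0}\frac{\|\tau(\nu')-\tau(\nu)\|}{|\eta|}\le\|g(x')-g(x)\|+\sqrt2\,G\le\min\{5,(4+7k)\|x-x'\|\}.$$
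This holds at every interior point of the path. The map $\tau$ is continuous at the endpoints: by uniqueness of $B$ away from $\delta_0$, and by $\|\tau(\nu)\|\le\int\|x\|d\nu$ at $\delta_0$. The mass moved is $1/n$ and $\Pi_D$ is nonexpansive, so part 1 follows.

*Step 4: accuracy.* Let $\xi\sim N(0,2B/k^2)$. Then $\mathbb E\|\xi\|^2\le2$ and $\mathbb E\cos(\langle\xi,y_i\rangle/h)=e^{-t(x_i)}$. For integers $j\ge1$ we have $1-\cos jx\le j^2(1-\cos x)$. Take $j=\lfloor\|\xi\|\rfloor+1$ and apply (2) to $v=\xi/j$. This gives
$$h\chi\le\varepsilon\,\mathbb E(1+\|\xi\|)^2\le6\varepsilon .$$
In particular $\|T-\frac1n\sum_iy_i\|\le D\chi\le6k\varepsilon$.

Fix a unit vector $v$, and write $u_i=\langle v,y_i\rangle$ and $e_i=e^{-t(x_i)}$. Since $|x-\sin x|\le x^2/2$,
$$e_iu_i\le h\sin(u_i/h)+\frac{e_iu_i^2}{2h}+(1-e_i)h .$$
By (5), $\frac1n\sum_ie_iu_i^2\le D^2\|M\|\le2\chi h^2$. Averaging over $i$ and using (2) gives $\langle v,T-m\rangle\le\varepsilon+2h\chi\le13\varepsilon$. □

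## C. Proofs of Section 2.3

*Proof of Theorem 2.7.* All probabilities below include the seed of the algorithm, which does not affect KL divergences.

*Step 1: the classical bound.* Let $g\sim N(0,1)$. Choose $b\in(0,1/4]$ with $16b^2\,\mathbb E\Phi((1+|g|)/4)\le1$. Then $N(m,b^2\mathrm{Id})\in\mathcal P_\Phi$ whenever $\|m\|\le b$. Write $P_m$ for its $n$-fold product, and set $c=\min\{b/5,1/400\}$.

The ball of radius $br$ contains $2^d$ points at mutual distances at least $br/2$. For these points $m$, the events $E_m=\{\|\mathcal A_S-m\|\le cr\}$ are disjoint, and $P_m(E_m)\ge1-\delta\ge0.86$.

For two of the points, $P_{m'}(E_m)\le\delta$ and $\mathrm{KL}(P_m\|P_{m'})\le2nr^2$. Lemma A.2 gives $0.86\,p\le2nr^2+\log2$, so $nr^2\ge p/4\ge1/2$. Some $m$ has $P_0(E_m)\le2^{-d}$, and Lemma A.2 gives $0.86\,d\log2\le nr^2/2+\log2$. Hence $nr^2\ge d/4$, and
$$d+p\le8nr^2.\tag{7}$$

*Step 2: the hard distributions.* Let $t\ge100s$, let $v$ be a unit vector, and let $U$ be uniform in the unit ball. Define two mixtures by the following table.

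| Component | Weight in $\mu_v$ | Weight in $\nu_v$ |
|---|---|---|
| $(sv+\Delta U)/4$ | $1/\Phi(s)=r/s$ | $r/s$ |
| $(-tv+\Delta U)/4$ | $1/\Phi(t)$ | $r/t$ |
| $0$ | the remainder | the remainder |

We have $\Phi((x+y)/4)\le(\Phi(x)+\Phi(y))/4$, and $\mathbb E\Phi(\Delta|\langle u,U\rangle|)\le\Phi(s)$ for $\|u\|\le1$. Hence
$$\mathbb E_{\mu_v}\Phi(|\langle u,Z\rangle|)\le\frac14\Big(2+\frac{\Phi(t)+\Phi(s)}{\Phi(t)}\Big)\le1 ,$$
so $\mu_v\in\mathcal P_\Phi$. Since $\varphi(t)\ge(t/s)\varphi(s)\ge100/r$, the mean $\frac14(r-1/\varphi(t))v$ of $\mu_v$ lies within $r/400$ of $rv/4$. Data processing applied to the mixture weights gives
$$\mathrm{KL}(\nu_v\|\mu_v)\le\frac rt\log(r\varphi(t)).$$

*Step 3: accuracy forces correlation.* Suppose that
$$n\,\frac rt\log(r\varphi(t))\le\frac p{20}.\tag{8}$$
The event $E=\{\|4\mathcal A_S/r-v\|>0.02\}$ has probability at most $\delta$ under $\mu_v^n$. By Lemma A.2, its probability under $\nu_v^n$ is at most $1/20+(\log2)/p<0.4$.

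Let $W(S)$ be the average of $\Pi_1(4\mathcal A_S/r)$ over the seed, so that $\omega_W\le4\omega_{\mathcal A}/r$. The inner product $\langle\Pi_1(4\mathcal A_S/r),v\rangle$ is at least $0.98$ off $E$ and at least $-1$ on $E$. Thus, for every unit $v$,
$$\mathbb E_{S\sim\nu_v^n}\langle W(S),v\rangle\ge0.6\cdot0.98-0.4=0.188 .\tag{9}$$

*Step 4: stability limits correlation.* With $v=\theta$, a sample from $\nu_v$ has the form required in Theorem 2.4. Here $D=\Delta/4$, and $Y$ takes the values $s/4$ and $-t/4$ with probabilities $r/s$ and $r/t$. So $\mathbb EY=0$ and $\mathbb E|Y|=r/2$. If $t\le h$, part 2 of that theorem and (9) give
$$0.188\le8\,\omega_{\mathcal A}(h)/\Delta .$$

Consequently, if $\omega_{\mathcal A}(h)<\Delta/50$, then (8) fails for every $t\in[100s,h]$. For $t\le100s$ we have $rt\le100$. Hence $\lambda(h)\le101+20nr^2/p$, and (7) gives $N(h)\le828n$. We conclude that $n<N(h)/1000$ implies $\omega_{\mathcal A}(h)\ge\Delta/50$.

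For $h=\Delta$, modify $\mu_v$ by moving the weight of its second component to $0$. The resulting law is in $\mathcal P_\Phi$ and has mean $rv/4$. Accuracy gives (9) for this law directly, for any $n$. Part 1 of Theorem 2.4, with $\mathbb E|Y|=r/4$, yields $0.188\le4\,\omega_{\mathcal A}(\Delta)/\Delta$. So again $\omega_{\mathcal A}(h)\ge\Delta/50$.

*Step 5: all distances.* The profile is nondecreasing, which settles $t\ge h$. For $t\le h$, subdividing a segment gives $\omega_{\mathcal A}(h)\le\lceil h/t\rceil\,\omega_{\mathcal A}(t)\le(2h/t)\,\omega_{\mathcal A}(t)$. □

## D. Proofs of Section 2.4

We verify (2) by the Gaussian PAC-Bayesian method of Catoni & Giulini (2018).

**Lemma D.1.** *Let $h\ge1/r$ and $n\ge N(h)/2$. Let $X_1,\dots,X_n$ be independent copies of $X$, whose law is in $\mathcal P_\Phi$. With probability at least $1-\delta/2$, the points $y_i=\Pi_\Delta X_i$ satisfy (2) with $m=\mathbb EX$ and $\varepsilon=71r$.*

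*Proof.* Write $Y=\Pi_\Delta X$ and $\lambda=\lambda(h)$, so that $1\le\lambda\le1+rh\le2rh$. Set
$$\sigma^2=\frac\lambda{4d},\qquad\beta=\frac r{16\lambda},\qquad A(y)=\exp\frac{\sigma^2\|y\|^2}{2h^2}.$$
By Lemma A.3, $\sigma^2\Delta^2\le\lambda/(2r^2)\le h^2$. Thus $1\le A(Y)\le2$ and $A(Y)-1\le\sigma^2\|Y\|^2/h^2$.

For $\psi\in\{\sin,\,1-\cos\}$, define the bounded function $F_u(Y)=hA(Y)\psi(\langle u,Y\rangle/h)$. Let $\|v\|\le1$ and $u=v+\sigma G$, with $G$ standard Gaussian. In the two cases,
$$\mathbb E_GF_u(y)=h\sin\frac{\langle v,y\rangle}h\qquad\text{and}\qquad\mathbb E_GF_u(y)=h\Big(A(y)-\cos\frac{\langle v,y\rangle}h\Big).\tag{10}$$

Put $a=\min\{2h,|\langle v,Y\rangle|\}$ and $b=\sigma|\langle G,Y\rangle|$. Since $|\psi(x)|\le\min\{2,|x|\}$, we have $|F_u|\le4\max\{a,b\}$, and so
$$F_u^2e^{\beta|F_u|}\le16\big(a^2e^{4\beta a}+b^2e^{4\beta b}\big).$$

For the first term let $x=ra/(2\lambda)=8\beta a$. The definition of $\lambda$, applied at $a/2\le h$, gives $e^x\le e+r\varphi(a)$. If $x\le2$, then $a^2e^{x/2}\le ea^2$. If $x>2$, then $xe^{x/2}\le e^x\le2r\varphi(a)$, and so $a^2e^{x/2}\le4\lambda\Phi(a)$. As $a\le|\langle v,X\rangle|$,
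$$\mathbb E\,a^2e^{4\beta a}\le e+4\lambda\le7\lambda .$$

For the second term, $4\beta\sigma\Delta\le1/4$. Hence, with $g\sim N(0,1)$,
$$\mathbb E\,b^2e^{4\beta b}\le\sigma^2d\;\mathbb E\,g^2e^{|g|/4}\le\lambda .$$
Together these give $\mathbb E_{G,Y}F_u^2e^{\beta|F_u|}\le128\lambda$.

Apply Lemma A.1 to $\beta F_u$ with prior $N(0,\sigma^2\mathrm{Id})$, posteriors $N(v,\sigma^2\mathrm{Id})$ and failure probability $\delta/4$. The divergences are at most $2d/\lambda$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ and $\log(4/\delta)\le2p$, we obtain, for all $\|v\|\le1$ simultaneously,
$$\frac1n\sum_i\mathbb E_GF_u(y_i)-\mathbb E_{G,Y}F_u(Y)\le64\beta\lambda+\frac{2d/\lambda+2p}{\beta n}\le4r+64r .$$

It remains to bound the means of the functions in (10). By Lemma A.3, the first has mean at most $\langle v,\mathbb EY\rangle+1/(2h)\le\langle v,m\rangle+3r$. The second dominates $h(1-\cos(\langle v,y\rangle/h))$ and has mean at most $\sigma^2d/h+1/(2h)\le r$. A union bound over the two choices of $\psi$ completes the proof. □

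*Proof of Theorem 2.9.* The objective $\hat R_S$ in (3) is $1$-strongly convex, with
$$\nabla\hat R_S(w)=T+\frac1n\sum_i\big(\nabla\ell(w,z_i)-\nabla\ell(0,z_i)\big).$$
Strong convexity and first-order optimality on the unit ball give
$$\|\mathcal A_S-\mathcal A_{S'}\|\le\sup_{\|w\|\le1}\|\nabla\hat R_S(w)-\nabla\hat R_{S'}(w)\|,\qquad\|\mathcal A_S-w^*\|\le\|\nabla\hat R_S(w^*)\|.$$

Move one point by at most $t$. By (a) and (b), the average in $\nabla\hat R_S$ changes by at most $\frac1n\min\{2t,2L\}$. By (b) and Theorem 2.5, $T$ changes by at most $\frac1n\min\{(4+7k)t,5\Delta\}$. Since $\max\{1,k\}\le\Delta/h$, the bound on the profile follows.

For accuracy let $\bar h=\max\{h,1/r\}=\Delta/k$. As $\lambda(1/r)\le2$, we have $n\ge N(\bar h)/2$. Lemma D.1 and Theorem 2.5 give $\|T-\nabla R(0)\|\le923r$ with probability at least $1-\delta/2$.

The vectors $\xi_i=\nabla\ell(w^*,Z_i)-\nabla\ell(0,Z_i)$ have norm at most $L$ and mean $-\nabla R(0)$. The norm of their centered average has expectation at most $L/\sqrt n$ and bounded differences $2L/n$. By McDiarmid's inequality, it exceeds $L/\sqrt n+x$ with probability at most $e^{-nx^2/(2L^2)}$. Since $n\ge p/r^2$, it is at most $3Lr$ with probability at least $1-\delta/2$. On both events, $\|\mathcal A_S-w^*\|\le(923+3L)r$. □

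*Proof of Theorem 2.10.* For $h=\Delta/(101K)$, a $K$-Lipschitz stable algorithm violates the conclusion of Theorem 2.7 at $t=h$. If it is $(cr,\delta)$-accurate, then $n\ge N(h)/1000\gtrsim N(\Delta/K)$ by Lemma A.3.

For $K\ge13$, apply Theorem 2.9 with $h=13\Delta/K$, and note that $N(h)\le13N(\Delta/K)$.

For $3\le K<13$, take $h=\Delta$, so that $k\le1$ and again $N(h)\le13N(\Delta/K)$. In (3), replace $T$ by the clipped mean $\frac1n\sum_iy_i$. The stability argument above now gives $\omega_{\mathcal A}(t)\le3t$. By the last assertion of Theorem 2.5, the error bound increases by at most $6\cdot71r$. □

## E. Proofs of Sections 2.5 and 2.6

*Proof of Corollary 2.12.* Both formulas change by a constant factor when $r$ does. By Theorem 2.10 it suffices to evaluate $\lambda(\Delta/K)$. Put $\varrho=\Delta/\sqrt d$. The identity
$$\mathbb E\theta_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}$$
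implies $\mathbb Ee^{d\theta_1^2/4}\le\sqrt2$ and $\mathbb E\theta_1^{2j}\ge\big(j/(e(d+2j))\big)^j$.

*Finite moments.* Here $s=r^{-1/(q-1)}$ and $s^q=\mathbb E\Phi(\Delta|\theta_1|)\lesssim\varrho^2+\varrho^q$. With Lemma A.3 this gives $\varrho\asymp s$. Also $\log(e+r\varphi(t))\asymp\log(e+t/s)$. Therefore, for every $K>0$,
$$\lambda(\Delta/K)\asymp1+\frac{rs\,\kappa}{\log(e+\kappa)},$$
which proves part 1.

*Subweibull tails.* For $t\ge1/r$ we have $e^{t^\alpha-1}\le r\varphi(t)\le te^{t^\alpha}$, and for $t\le1/r$ we have $rt\le1$. Hence $\lambda(h)\asymp1+rh^{1-\alpha}$. It remains to estimate $\Delta$. Let $u=\log(1/r)$, and note that $1/r\le\Phi(s)\le1/r^2$.

Young's inequality gives $2(\varrho y)^\alpha\le y^2/4+C\varrho^{2\alpha/(2-\alpha)}$. Since $\Phi(t)\lesssim e^{2t^\alpha}$,
$$1/r\le\mathbb E\Phi(\Delta|\theta_1|)\lesssim\exp\big(C\varrho^{2\alpha/(2-\alpha)}\big).$$
Moreover $\varrho\gtrsim1$, because $\varrho\le1$ implies $1\le\varrho^2\,\mathbb E\Phi(\sqrt d|\theta_1|)\lesssim\varrho^2$. Thus $\varrho\gtrsim u^{1/\alpha-1/2}$.

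Conversely, $t^{2j}\le(2j/\alpha)^{2j/\alpha}e^{t^\alpha}$ and $e^{t^\alpha}\le e(1+\Phi(t))$. So
$$\Delta^{2j}\,\mathbb E\theta_1^{2j}\le(2j/\alpha)^{2j/\alpha}\,e\,(1+r^{-2}).$$
Taking $j=\lceil u\rceil$ gives $\Delta\lesssim\sqrt d\,u^{1/\alpha-1/2}+u^{1/\alpha}$. The last term contributes $O(1)$ to $r(\Delta/K)^{1-\alpha}$, and part 2 follows. □

*Proof of Corollary 2.13.* Suppose the limit inferior is positive. Then $\Phi(t)/t^2\ge e^{at}$ for some $a>0$ and all $t\ge t_0$. For $t\ge\max\{t_0,1/r\}$, this gives $r\varphi(t)\ge e^{at}$. Hence $\lambda(h)\le2+t_0+1/a$ for all $h$ and $r$, and Theorem 2.10 bounds the ratio.

Suppose the limit inferior is zero. Fix $r=1/2$ and take $p=d\ge2$. Then $\lambda(h)\to\infty$ as $h\to\infty$. Also $1\le\mathbb E\Phi(\Delta|\theta_1|)\le\Phi(\Delta)/d$, so $\Delta\to\infty$ as $d\to\infty$. Theorem 2.10 gives $n_K(c/2,e^{-d})/d\to\infty$. □

*Proof of Proposition 2.15.* In part 1, the $j$-th update is $(1-\eta_j)$-Lipschitz in $w_{j-1}$, because $\eta_j\le1/L$. By (b), it is $\eta_j$-Lipschitz in $z_j$. The last iterate is therefore Lipschitz in $z_i$ with constant
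$$\eta_i\prod_{j>i}(1-\eta_j)=\frac1{n+L-1}\le\frac1n .$$

In part 2, the update is $w\mapsto(1-\eta_j)w+\eta_j\big(z_j+(\mathrm{Id}-P_j)(w-z_j)\big)$. Both $P_j$ and $\mathrm{Id}-P_j$ are nonexpansive. So the update is nonexpansive in $w$ and $\eta_j$-Lipschitz in $z_j$. Every iterate is then $\eta_i$-Lipschitz in $z_i$, and summing over $i$ finishes the proof. □
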